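# On Learning Infinitary Regular Sets without Conflict Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Maler and Pnueli that the $\omega$-regular sets in $\mathbf{B}\cap\overline{\mathbf{B}}$ can be learned in polynomial time from membership and equivalence queries. The learner responds to a counter-example by reversing the mark of the component in which it ends. One word per component, extended at every reversal, shows that this cannot go on for long without revealing a new state.

## 1 Introduction

### 1.1 Motivation

Let $U$ be an unknown set of infinite words such that $U$ and its complement are both accepted by deterministic Büchi automata. A learner may ask whether a word $uv^\omega$ belongs to $U$. It may also propose an automaton, and receive either a confirmation or a misclassified word. [Maler and Pnueli (1995)] proved that the minimal automaton for $U$ can be found in this way in polynomial time.

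The learner has to find a transition graph and to mark its components as accepting or rejecting. The first task is handled as for finite words. For the second, both the original proof and the more recent one of [Alluwaym et al. (2025)] compute marks from examples, detect conflicting cycles, and resolve each conflict by searching a family of nested powers. Our purpose is to prove the theorem without these three steps.

### 1.2 Theoretical Significance

The proof rests on two observations.

1. The marks need not be computed. We start with all components rejecting, and reverse a mark whenever a counter-example contradicts it.

2. The counter-examples that end in a given component are then alternately positive and negative. We append a power of each one's period to a word kept for that component. Unless a new state shows up, this word eventually drives the target automaton alternately through accepting and rejecting components, and there are only so many of these.

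The argument is Claim 4 below. The remaining claims are standard, and we prove them all. In particular we do not assume the theorem of [Staiger (1983)] that $U$ is accepted on the graph of its right-congruence.

Section 2 contains the facts about automata that we need. Section 3 reviews earlier work and says what we borrow from it. The algorithm and its analysis are in section 4, and an example is in section 5.

## 2 Weak Automata and $\omega$-Regular Sets

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. An ultimately-periodic word $uv^\omega$ is given as a pair $(u,v)$ with $v\neq\lambda$, and its *size* is $|u|+|v|$.

Transition graphs are finite, deterministic and complete, and have an initial state. An *automaton* is a transition graph with an acceptance condition that depends only on the set of states visited infinitely often. A *Büchi* condition requires this set to contain an accepting state. The class $\mathbf{B}\cap\overline{\mathbf{B}}$ consists of the sets $U\subseteq\Sigma^\omega$ for which $U$ and $\Sigma^\omega-U$ each have a Büchi automaton.

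A *component* of a graph is a class of mutually reachable states. A run that leaves a component never returns to it. The run on an $\omega$-word therefore stays in one component from some point on, and we say that the word *ends* in that component.

**Definition 1 (Weak automata)** *A weak automaton, or $\mathbf{B}\cap\overline{\mathbf{B}}$-automaton, is a transition graph in which each component is marked as accepting or rejecting. It accepts the words that end in accepting components.*

We identify weak automata that differ only in the names of states and in the marks of components where no word ends. Weak automata clearly accept only $\mathbf{B}\cap\overline{\mathbf{B}}$ sets. The converse is also well known (see [Wagner (1979)]).

**Claim 1** *Every set $U\in\mathbf{B}\cap\overline{\mathbf{B}}$ is accepted by a weak automaton.*

**Proof:** Take the product of Büchi automata for $U$ and for its complement. Mark a component as accepting iff it contains a pair whose first entry is accepting. Every word of $U$ ends in such a component. A word outside $U$ ends in a component $C$ containing a pair whose second entry is accepting. If $C$ were marked as accepting, a word that enters $C$ and tours all its states forever would be accepted by both automata, which is impossible. ∎

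**Claim 2** *In a graph with at most $k$ states, $uv^k$ leads into the component in which $uv^\omega$ ends.*

**Proof:** There are $0\le i<j\le k$ such that $uv^i$ and $uv^j$ lead to the same state. After $uv^i$, the run on $uv^\omega$ repeats one closed path. ∎

## 3 The Synthesis of Automata from Queries

The learning model and the observation table are due to [Angluin (1987)]. [Rivest and Schapire (1993)] showed how to extract from a counter-example a single column that produces a new state.

For infinite words there is an additional obstacle. A positive and a negative word may end in the same component of the learner's graph. Then no marking is correct, yet the two words need not indicate which state is missing. [Maler and Pnueli (1995)] reduce this situation to a *conflict*: a state $s$ with two cycles $u,v$ such that $su^\omega\in U$ and $sv^\omega\notin U$. They resolve it by trying the prefixes of $(u^nv^n)^n$ and $(v^nu^n)^n$, each followed by $u^\omega$ or $v^\omega$, where $n$ is the size of the target. [Löding and Stachon (2022)] adapt this resolution to allow don't-care words.

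The closest later work is [Alluwaym et al. (2025)]. They mark states by querying stored cycles and apply the Rivest–Schapire analysis, obtaining at most $n$ equivalence queries and quadratically many membership queries. Their algorithm has a marking stage, procedures for two types of conflict, and a stage that turns counter-examples into refinements or conflicts. Conflicts are again resolved with nested powers.

We borrow three ideas from the conflict resolution of Maler and Pnueli: pumping a period, increasing the exponent because $n$ is unknown, and counting alternations in the target. Claim 3 below is Angluin's minimality argument. Claim 5 is the Rivest–Schapire argument, which Alluwaym et al. already use for infinite words. What is new is Procedure 1, in which the counter-examples themselves supply the alternation, so that no conflict has to be found or resolved.

## 4 The Algorithm

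### 4.1 Definitions and Setting

Fix $U\in\mathbf{B}\cap\overline{\mathbf{B}}$ and a weak automaton $\mathcal{A}$ for $U$ with the least possible number $n$ of states. Write $\alpha\sim\beta$ if both or neither of $\alpha,\beta$ belong to $U$.

The oracle *MEMBER* classifies ultimately-periodic words. The oracle *EQUIV* receives a weak automaton, and either confirms that it accepts $U$ or returns an arbitrary ultimately-periodic word that it misclassifies. Let $m\ge1$ bound the sizes of these counter-examples. The learner knows neither $n$ nor $m$. The *sample* is the set of words classified so far by either oracle. An automaton is *compatible* with a set of words if it agrees with $U$ on them.

**Definition 2 (Tables)** *Let $E$ be a finite set of ultimately-periodic words, called columns. The row of $x\in\Sigma^*$ is $f_x=\{\alpha\in E: x\alpha\in U\}$. A table consists of $E$, a finite set $S\subseteq\Sigma^*$ containing $\lambda$ whose members have distinct rows, and the rows of all words in $S\cup S\Sigma$. It is closed if every word in $S\Sigma$ has the row of some member of $S$.*

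A closed table defines a graph $G$ with state set $S$ and initial state $\lambda$, in which the $\sigma$-successor of $s$ is the member of $S$ with row $f_{s\sigma}$. We write $[x]$ for the state of $G$ to which $x$ leads. Note that $[x]$ is itself a word.

**Claim 3** *An automaton compatible with the entries of a table has at least $|S|$ states. In particular $|S|\le n$. If it has exactly $|S|$ states and the table is closed, its graph is isomorphic to $G$.*

**Proof:** Two words of $S\cup S\Sigma$ that lead to the same state of the automaton have the same row. So the members of $S$ lead to distinct states. If there are no other states, each $s\sigma$ leads to the same state as some $t\in S$. Then $f_{s\sigma}=f_t$, so $t$ is the $\sigma$-successor of $s$ in $G$. ∎

**Definition 3 (Witness)** *A witness against $G$ is a triple $(x,y,\alpha)$, with $x,y\in\Sigma^*$ and $\alpha$ ultimately-periodic, such that $[x]=[y]$ and $x\alpha\not\sim y\alpha$.*

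### 4.2 From Counter-Examples to Marks

**Procedure 1 (Reverse or Refute)** *Input: the graph $G$ of a closed table. Output: a weak automaton for $U$ with graph $G$, or a witness against $G$.*

For each component $C$ of $G$, set $k_C:=0$ and $w_C:=\lambda$. Then repeat the following *round*.

1. Mark each component $C$ as accepting iff $k_C$ is odd, and call *EQUIV*. If the conjecture is confirmed, return it.
2. Otherwise let $uv^\omega$ be the counter-example and $C$ the component of $G$ in which it ends. Let $x=uv^{|S|}$, and let $y$ be a shortest word with prefix $w_C$ such that $[y]=[x]$.
3. Call *MEMBER* on $yv^\omega$. If $xv^\omega\not\sim yv^\omega$, return the witness $(x,y,v^\omega)$.
4. Set $k_C:=k_C+1$ and then $w_C:=yv^{k_C}$.

Step 2 can always be carried out. By Claim 2 we have $[xv^k]\in C$ for all $k\ge0$. Since $[y]=[x]$, every word assigned to $w_C$ in step 4 leads into $C$. Thus $[w_C]$ is either the initial state or a state of $C$, and in both cases $[x]$ is reachable from it by fewer than $|S|$ letters.

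**Claim 4** *No counter $k_C$ reaches $2n$. Hence the procedure returns within $2n|S|$ rounds, and the words $x,y,w_C$ have length $O(n^2m)$.*

**Proof:** Fix $C$, and consider the round that raises $k_C$ to $k$ and sets $w_C$ to $w_k=yv^k$. The conjecture of this round rejects $xv^\omega=uv^\omega$ iff $k$ is odd, and it is wrong about this word. As step 3 did not return, $yv^\omega\in U$ iff $k$ is odd. Claim 2, applied to $\mathcal{A}$, now gives for $k\ge n$:

$$w_k \text{ leads into an accepting component of } \mathcal{A} \iff k \text{ is odd.}$$

Each $w_k$ is a prefix of $w_{k+1}$. If $k_C$ reached $2n$, the run of $\mathcal{A}$ on $w_{2n}$ would change component between $w_k$ and $w_{k+1}$ for each $k=n,\dots,2n-1$. It would then visit at least $n+1$ components, which is impossible.

Every round but the last raises one of at most $|S|$ counters, which bounds the number of rounds. Each $w_C$ is extended fewer than $2n$ times, by at most $n+2nm$ letters each time. Finally $|y|\le|w_C|+n$ and $|x|\le nm$. ∎

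### 4.3 From Witnesses to States

**Claim 5** *Given a witness $(x,y,\alpha)$, one can find a suffix of $x$ or of $y$ which, followed by $\alpha$, is a column whose addition makes the table no longer closed. This takes $O(\log(2+|x|+|y|))$ membership queries.*

**Proof:** The words $[x]\alpha$ and $[y]\alpha$ are equal, so we may assume by symmetry that $x\alpha\not\sim[x]\alpha$. Let $x=\sigma_1\cdots\sigma_\ell$, and put

$$s_i=[\sigma_1\cdots\sigma_i],\qquad \beta_i=\sigma_{i+1}\cdots\sigma_\ell\,\alpha\qquad(0\le i\le\ell).$$

Then $s_0\beta_0\not\sim s_\ell\beta_\ell$. Binary search finds an $i$ with $s_{i-1}\beta_{i-1}\not\sim s_i\beta_i$, that is, $s_{i-1}\sigma_i\beta_i\not\sim s_i\beta_i$. The column $\beta_i$ separates $s_{i-1}\sigma_i$ from $s_i$, the only member of $S$ that shared its row. ∎

### 4.4 The Main Loop

**Algorithm 2** *Input: MEMBER and EQUIV for $U$. Output: the minimal weak automaton for $U$.* Table entries are filled by *MEMBER* as needed.

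```
S := {λ};  E := ∅
loop
    while some word of SΣ has a row that no member of S has do
        add one such word to S
    run Procedure 1 on the graph of the table
    if it returns an automaton then output it and halt
    else add to E the column given by Claim 5
```

### 4.5 Properties of the Algorithm

**Theorem 6** *Algorithm 2 halts after a number of queries and computation steps polynomial in $n$, $m$ and $|\Sigma|$. Its output is the unique minimal weak automaton for $U$. No automaton compatible with the sample has fewer states, and any with equally many has the same transition graph.*

**Proof:** Each call of Procedure 1 returns, by Claim 4. Each call that returns a witness is followed by an enlargement of $S$, by Claim 5. Since $|S|\le n$, the algorithm halts after at most $n$ calls, and so after at most $2n^3$ rounds.

The table has at most $n(|\Sigma|+1)$ rows, indexed by words of length at most $n$, and fewer than $n$ columns, each of size $O(n^2m)$. Besides maintaining the table, the algorithm computes components and shortest paths in graphs with at most $n$ states, and runs these graphs on words of length $O(n^2m)$. All of this takes polynomial time.

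The output has been confirmed by *EQUIV*. Claim 3 shows that its size is minimal and that its graph is the only compatible one of that size. On this graph, $U$ determines the mark of every component in which some word ends. ∎

**Corollary 7 (Main result)** *Every $\mathbf{B}\cap\overline{\mathbf{B}}$ set can be learned in polynomial time from membership queries and counter-examples, using weak automata as conjectures.*

### 4.6 Saving Queries

The main result is now proved. Algorithm 2 is wasteful, however, since it may submit a conjecture that has already been refuted. Reusing the sample removes the waste. We make two changes, the first of which adopts the stored cycles of [Alluwaym et al. (2025)].

- At the start of each call of Procedure 1, for every reachable component with a cycle, query one word $pc^\omega$ that ends in it, with $|p|,|c|\le|S|$.
- In step 1, call *EQUIV* only if the conjecture is compatible with the sample. Otherwise use a misclassified sample word as the counter-example. If possible, choose one that ends in the component treated in the previous round of this call.

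**Theorem 8** *The modified algorithm satisfies Theorem 6 and uses at most $n$ equivalence queries and $O(|\Sigma|n^2+n\log m)$ membership queries. Every conjecture it submits is the unique minimal weak automaton compatible with the current sample.*

**Proof:** The bound on the counters in Claim 4 does not depend on where the counter-examples come from. So there are still at most $n$ calls, and the output is as before.

Consider one call. Suppose a counter-example ending in $C$ either comes from *EQUIV* or is the second to end in $C$. Then the sample contains a positive and a negative word ending in $C$. In the first case this is because the conjecture was right about $pc^\omega$, and in the second because the mark was reversed. Every marking misclassifies one of these two words, so all later rounds of the call treat $C$ and use the sample. The call therefore has at most one equivalence query and $O(n)$ rounds.

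All periods have length at most $M=m+n$. Hence $|y|=O(n^2M)$ as in Claim 4, whatever the length of $u$, and $|x|\le|u|+nM$. The largest size of a sample word thus grows by $O(n^2M)$ per iteration of the main loop and remains $O(n^3M)$, so the time is polynomial. The table costs $O(|\Sigma|n^2)$ membership queries, the calls cost $O(n^2)$, and the binary searches cost $O(n\log(nM))$.

For the last assertion, Claim 3 determines the graph and the words $pc^\omega$ determine the marks. ∎

## 5 An Example Run

Let $U$ consist of the $\omega$-words over $\{0,1\}$ that contain $11$. We run Algorithm 2 with an oracle that answers $1^\omega$ or $0^\omega$. The first graph has one state, and its rounds are as follows.

| conjecture | counter-example | $y$ | $yv^\omega\in U$? | outcome |
|---|---|---|---|---|
| $\emptyset$ | $+\,1^\omega$ | $\lambda$ | yes | $w_C=1$ |
| $\Sigma^\omega$ | $-\,0^\omega$ | $1$ | no | $w_C=100$ |
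| $\emptyset$ | $+\,1^\omega$ | $100$ | yes | $w_C=100111$ |
| $\Sigma^\omega$ | $-\,0^\omega$ | $100111$ | yes | witness |

The witness $(0,100111,0^\omega)$ yields the column $10^\omega$ and the state $1$. The second graph records whether the last letter was $1$, and it still has a single component. The counter-example $1^\omega$ gives $w_C=11$. Then $0^\omega$ gives the witness $(00,110,0^\omega)$, which yields the column $0^\omega$ and the state $11$.

The third graph has the components $\{\lambda,1\}$ and $\{11\}$. The counter-example $1^\omega$ reverses the mark of $\{11\}$, and the next conjecture is confirmed.

## 6 Conclusion

To pass from learning regular sets to learning $\mathbf{B}\cap\overline{\mathbf{B}}$ sets, it is enough to keep one counter and one word for each component. The analysis uses the fact that a run of a weak automaton with $n$ states changes its mark fewer than $n$ times. A run of a general Büchi automaton may move between accepting and non-accepting states forever, so the argument does not extend as it stands to larger classes.
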